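\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Ni}{{\mathcal N_i}}
\newcommand{\oNi}{{\overline{\mathcal N}_i}}
\newcommand{\All}{{\mathcal M}}

\title{A Fixed Point Approach to the Guarantees of\\ Network Control with Local Information Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network can design their policies separately if each announces a set containing its future states and guards against the sets announced by its neighbors. Darivianakis, Georghiou, Shafiee and Lygeros showed that this design conservatively approximates the design with partially nested information. We give a short, self-contained proof of their theorem for every network topology. The agents' responses to their beliefs define a map from the product of the announced sets to itself. Over a horizon of $T$ stages, $T+1$ applications of this map take any point to the true trajectory. The true trajectory is therefore a scenario that every agent has already planned for. The argument uses no linearity, convexity or compactness. We also treat their companion theorem on affinely parametrized sets. We prove it by substitution under a causality condition, and show that it can fail without one.
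\end{abstract}

\noindent\textbf{Keywords:} robust optimization; network control; state forecast sets; assume--guarantee reasoning; causality.

\section{Introduction}

Controlling a large network is easier if each agent can treat the states of its neighbors as bounded uncertainties. In the framework of Darivianakis, Georghiou, Shafiee and Lygeros \cite{DGSL}, which develops \cite{DGL}, these bounds are sets of trajectories called \emph{state forecast sets}, and they are optimized together with the policies. The central guarantee is \cite[Theorem~3]{DGSL}: policies designed in this way are feasible for the actual network under partially nested information, and they cost no more than the design predicts. All references to \cite{DGSL} are to the arXiv version of May 2024.

The proof in \cite{DGSL} expands the states in products of system matrices twice, once under the agents' beliefs and once under the true coupling. It then transfers the constraints and the objective from one expansion to the other. Both transfers need the true states to lie in the forecast sets. That inclusion is invoked after \cite[(A.9)]{DGSL} but is not derived. It is the only delicate point, because on a cycle of the network each agent's promise is conditional on the promise of its predecessor.

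Resolving such circles by induction on time is the classical idea of assume--guarantee reasoning \cite{MC,AL}. In control it has been used for bounds imposed stage by stage \cite{Chen} and for recursively defined contracts \cite{Sharf}. The closest work to the present setting is that of Lin and Bitar \cite{LB1,LB2}. They treat coupling states as fictitious disturbances whose trajectories lie in a contract set, and obtain policies that are feasible for the true system. In computer science, the underlying principle is that a contraction of a complete metric space has its fixed point in every nonempty closed set that it preserves \cite{KR}; see \cite{ML,Ruess} for versions concerning causal maps. Our argument is a finite form of this principle. We do not claim the principle as new, and we do not need to invoke it.

This paper makes two contributions:
\begin{itemize}
\item[$\diamond$] We prove \cite[Theorem~3]{DGSL} in full, including the inclusion above, by reducing it to the single identity \eqref{eq:key}. The states are never expanded, and constraints and costs are handled in one step. No contract formalism, ordering of the agents, metric or limit is needed.

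\item[$\diamond$] We examine \cite[Theorem~4]{DGSL}, which replaces affinely parametrized forecast sets by fixed uncertainty sets. We show that it is false for general positive semidefinite parameters. We prove it under a causality condition that covers the cases handled by the argument in \cite{DGSL} and the convex parametrizations proposed there. The substitution used for this is due to Zhang et al.\ \cite[Proposition~2]{Zhang}.
\end{itemize}

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:local} states the main theorem, and Section~\ref{sec:affine} treats affine forecast sets. The proofs are collected in Appendix~\ref{app:proofs} and rely on no outside result.

\medskip
\noindent\textbf{Notation:} Let $\mc M=\{1,\dots,M\}$ and $\mc T=\{1,\dots,T\}$. Boldface letters are trajectories. We write $\bs v^t$ for the first $t$ stages of $\bs v$, so $\bs v^0$ is empty. A set of agents as a subscript denotes stacking for vectors and the Cartesian product for sets. A map between sets of trajectories is \emph{causal} if, for every $t$, the first $t$ stages of its argument determine the first $t$ stages of its value. Worst cases are read as suprema, and an infeasible problem has value $+\infty$.

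\section{Problem formulation}\label{sec:problem}

We recall the model of \cite{DGSL}. The agents are the nodes of a directed graph on $\mc M$, which may contain cycles. The \emph{neighbors} of agent $i$ are the agents with an arc into $i$, and they form the set $\Ni$. The set $\oNi$ consists of $i$ and all agents with a directed path to $i$.

\subsection{Dynamics, constraints, and costs}

From a known initial state $x_{i,1}$, agent $i$ evolves according to
\begin{equation}\label{eq:dyn}
x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}x_{\Ni,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad t\in\mc T,
\end{equation}
where $u_{i,t}$ is its input and $\xi_{i,t}$ its uncertainty. We abbreviate this recursion as $\bs x_i=f_i(\bs x_\Ni,\bs u_i,\bs\xi_i)$. State trajectories have $T+1$ stages, while $\bs u_i$ and $\bs\xi_i$ have $T$. The uncertainty $\bs\xi_i$ ranges over a nonempty set $\Xi_i$. The agent must satisfy $(\bs x_i,\bs u_i)\in\mc O_i$ and pays $J_i(\bs x_i,\bs u_i)$. In \cite{DGSL} the sets $\Xi_i$ and $\mc O_i$ are polyhedra, $J_i$ is a sum of norms, and the matrices have full column rank. We do not need these assumptions.

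\subsection{Policy design under partially nested information}

Under partially nested information, agent $i$ may react to the past uncertainties of all agents in $\oNi$. The design problem \cite[(5b)]{DGSL}, with the functions $\Phi_{i,t}$ as variables, is
\begin{equation}\label{eq:PN}
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^M\ \max_{\bs\xi_\oNi\in\Xi_\oNi}J_i(\bs x_i,\bs u_i)\\[3ex]
\text{subject to} &
\left.\begin{array}{@{}l}
\bs u_i=[\Phi_{i,t}(\bs\xi_\oNi^{t-1})]_{t\in\mc T}\\[.5ex]
\bs x_i=f_i(\bs x_\Ni,\bs u_i,\bs\xi_i)\\[.5ex]
(\bs x_i,\bs u_i)\in\mc O_i
\end{array}\right\}\quad\forall\bs\xi_\oNi\in\Xi_\oNi,\ \forall i\in\mc M.
\end{array}
\end{equation}

\section{Policy design under local information}\label{sec:local}

Under local information, each agent $j$ announces a state forecast set $\mc X_j$ of trajectories. Agent $i$ plans against every \emph{belief} $\bs\zeta_\Ni\in\mc X_\Ni$ about its neighbors, and promises in return to stay in $\mc X_i$. The design problem \cite[(6b)]{DGSL} is
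\begin{equation}\label{eq:L}
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^M\ \max_{\bs\xi_i\in\Xi_i,\ \bs\zeta_\Ni\in\mc X_\Ni}J_i(\bs x_i,\bs u_i)\\[3ex]
\text{subject to} &
\left.\begin{array}{@{}l}
\bs u_i=\bs\Psi_i(\bs\xi_i,\bs\zeta_\Ni):=[\Psi_{i,t}(\bs\xi_i^{t-1},\bs\zeta_\Ni^t)]_{t\in\mc T}\\[.5ex]
\bs x_i=f_i(\bs\zeta_\Ni,\bs u_i,\bs\xi_i)\\[.5ex]
(\bs x_i,\bs u_i)\in\mc O_i,\quad\bs x_i\in\mc X_i
\end{array}\right\}
\begin{array}{l}
\forall\bs\xi_i\in\Xi_i,\\ \forall\bs\zeta_\Ni\in\mc X_\Ni,\\ \forall i\in\mc M.
\end{array}
\end{array}
\end{equation}
The variables are the functions $\Psi_{i,t}$ and the sets $\mc X_i$, which may be confined to any prescribed family. We call $(\bs\xi_i,\bs\zeta_\Ni)\in\Xi_i\times\mc X_\Ni$ a \emph{scenario} of agent $i$, and the resulting pair $(\bs x_i,\bs u_i)$ its \emph{outcome}.

Forecast sets are nonempty. This is implicit in \cite{DGSL}: the $i$-th maximum presupposes a scenario, and the outcome of that scenario supplies a point of $\mc X_i$.

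As in \cite{DGSL}, a solution of Problem~\eqref{eq:L} is applied to the network by putting the observed states in place of the beliefs:
\begin{equation}\label{eq:run}
u_{i,t}=\Psi_{i,t}(\bs\xi_i^{t-1},\bs x_\Ni^t).
\end{equation}

\begin{theorem}[{\cite[Theorem~3]{DGSL}}]\label{thm:main}
Problem~\eqref{eq:L} conservatively approximates Problem~\eqref{eq:PN} in the following sense: for any feasible solution of Problem~\eqref{eq:L}, the inputs \eqref{eq:run} form a feasible policy of Problem~\eqref{eq:PN} whose objective value is no larger. In particular, the optimal value of Problem~\eqref{eq:PN} does not exceed that of Problem~\eqref{eq:L}.
\end{theorem}

The idea is to start from arbitrary beliefs in the forecast sets and to replace them repeatedly by the states they produce. Feasibility keeps the beliefs in the forecast sets, and each round makes them correct for one more stage.

\begin{remark}
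The proof uses \eqref{eq:dyn} only through the fact that $x_{i,t+1}$ is a function of $x_{i,t}$, $x_{\Ni,t}$, $u_{i,t}$ and $\xi_{i,t}$. It therefore applies unchanged to nonlinear dynamics. It treats one realization at a time, so it also applies when the true uncertainties are coupled and range over a subset of $\Xi_\All$.
\end{remark}

\section{Affine state forecast sets}\label{sec:affine}

For computation, \cite{DGSL} fixes nonempty compact convex sets $\mc S_i$ of trajectories and restricts Problem~\eqref{eq:L} to the forecast sets
\begin{equation}\label{eq:affine}
\mc X_i=R_i(\mc S_i),\qquad R_i(\bs s)=Y_i\bs s+z_i,
\end{equation}
where the positive semidefinite matrix $Y_i$ and the vector $z_i$ are variables. This restricted problem is \cite[(8a)]{DGSL}. It is compared with the following problem \cite[(8b)]{DGSL}, in which the policies observe $\bs s$ instead of $\bs\zeta$, and $R_\Ni$ applies $R_j$ to each neighbor $j$:
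\begin{equation}\label{eq:S}
\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=1}^M\ \max_{\bs\xi_i\in\Xi_i,\ \bs s_\Ni\in\mc S_\Ni}J_i(\bs x_i,\bs u_i)\\[3ex]
\text{subject to} &
\left.\begin{array}{@{}l}
\bs u_i=\bs\Gamma_i(\bs\xi_i,\bs s_\Ni):=[\Gamma_{i,t}(\bs\xi_i^{t-1},\bs s_\Ni^t)]_{t\in\mc T}\\[.5ex]
\bs x_i=f_i(R_\Ni(\bs s_\Ni),\bs u_i,\bs\xi_i)\\[.5ex]
(\bs x_i,\bs u_i)\in\mc O_i,\quad\bs x_i\in R_i(\mc S_i)
\end{array}\right\}
\begin{array}{l}
\forall\bs\xi_i\in\Xi_i,\\ \forall\bs s_\Ni\in\mc S_\Ni,\\ \forall i\in\mc M.
\end{array}
\end{array}
\end{equation}
According to \cite[Theorem~4]{DGSL}, the two problems have the same optimal value. This requires a further hypothesis, because early stages of $\bs s$ can reveal later stages of $\bs\zeta$.

\begin{proposition}\label{prop:counter}
There is a network with $M=T=2$, satisfying the assumptions of \cite{DGSL}, for which Problem~\eqref{eq:S} is feasible while Problem~\eqref{eq:L} is infeasible for all forecast sets. This occurs (a) with cubes $\mc S_i$ and positive definite $Y_i$, and also (b) with diagonal $Y_i$.
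\end{proposition}

We call $(Y_i,z_i)$ \emph{causally invertible} if $R_i:\mc S_i\to\mc X_i$ is causal and there is a causal map $L_i:\mc X_i\to\mc S_i$ with $R_i(L_i(\bs\zeta))=\bs\zeta$ for all $\bs\zeta\in\mc X_i$.

\begin{theorem}\label{thm:affine}
For causally invertible parameters, Problem~\eqref{eq:L} with the sets \eqref{eq:affine} and Problem~\eqref{eq:S} are equivalent in the following sense: a feasible solution of either yields a feasible solution of the other with the same parameters and no larger objective value. Hence their optimal values agree over any family of such parameters.
\end{theorem}

\begin{remark}
Dropping the index $i$, the pair $(Y,z)$ is causally invertible in each of the following cases. Block diagonal means one block per stage, which makes $R$ causal.
\begin{itemize}
\item[(i)] $Y$ is block diagonal and $Y^+Y\mc S\subseteq\mc S$, where $Y^+$ is the Moore--Penrose inverse. Take $L(\bs\zeta)=Y^+(\bs\zeta-z)$. The argument in \cite{DGSL} tacitly uses these two properties, in its equation (9) and its Lemma~1.
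\item[(ii)] $Y$ is block diagonal and $\mc S$ is a product over the stages, as in \cite{Zhang}. Choose a preimage separately at each stage.
\item[(iii)] $\mc S$ is a product over groups of coordinates, and $Y$ scales group $k$ by $y_k\ge0$. On group $k$, let $L$ divide $\bs\zeta-z$ by $y_k$ if $y_k>0$, and let it be a constant point of the $k$-th factor otherwise. This covers the convex parametrizations in \cite[(10) and Remark~1]{DGSL}, including the boxes used in its energy and supply chain studies.
\end{itemize}
\end{remark}

\appendix
\section{Proofs}\label{app:proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $(\bs\Psi_i,\mc X_i)_{i\in\mc M}$ be feasible in Problem~\eqref{eq:L}, and run \eqref{eq:dyn} forward with the inputs \eqref{eq:run}. No agent in $\oNi$ has a neighbor outside $\oNi$, so the run computes $u_{i,t}$ from $\bs\xi_\oNi^{t-1}$ alone. Thus \eqref{eq:run} is a policy of the form required in Problem~\eqref{eq:PN}.

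Fix $\bs\xi_\All\in\Xi_\All$, and let $\bs x=\bs x_\All$ and $\bs u_\All$ be the states and inputs of the run. Consider the map from beliefs $\bs\zeta=\bs\zeta_\All$ to the states they produce,
\[
F(\bs\zeta)=\big[f_i\big(\bs\zeta_\Ni,\bs\Psi_i(\bs\xi_i,\bs\zeta_\Ni),\bs\xi_i\big)\big]_{i\in\mc M}.
\]
Feasibility gives $F(\mc X_\All)\subseteq\mc X_\All$, and the definition of the run gives $F(\bs x)=\bs x$. For $0\le t\le T$, the first $t+1$ stages of $F(\bs\zeta)$ depend only on the first $t$ stages of $\bs\zeta$, because the initial states are fixed, the policies are causal, and \eqref{eq:dyn} acts with a delay of one stage. So if $\bs\zeta$ agrees with $\bs x$ in the first $t$ stages, then $F(\bs\zeta)$ agrees with $F(\bs x)=\bs x$ in the first $t+1$. Starting with $t=0$ from any point $\bs\zeta$ of the nonempty set $\mc X_\All$, we obtain
\begin{equation}\label{eq:key}
\bs x=\underbrace{F\circ\dots\circ F}_{T+1}\,(\bs\zeta)\in\mc X_\All.
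\end{equation}

Hence $(\bs\xi_i,\bs x_\Ni)$ is a scenario of agent $i$ in Problem~\eqref{eq:L}, and its outcome is $(\bs x_i,\bs u_i)$. This pair therefore lies in $\mc O_i$ and costs at most the $i$-th term of the objective of Problem~\eqref{eq:L}. Taking the worst case over $\bs\xi_\All$ and summing over $i$ proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:counter}]
Take scalar states starting at zero, with $\mc N_1=\emptyset$, $\mc N_2=\{1\}$ and
\[
x_{1,t+1}=x_{1,t}+u_{1,t}+\xi_{1,t},\qquad x_{2,t+1}=x_{2,t}+x_{1,t}+u_{2,t}+\xi_{2,t}.
\]
Let $\Xi_1=[-1,1]\times\{0\}$ and $\Xi_2=\{(0,0)\}$. Let $\mc O_1$ require $\bs u_1=0$, and let $\mc O_2$ require $u_{2,2}=x_{2,3}=0$. The costs are arbitrary. Then $\bs x_1=(0,r,r)$ with $r=\xi_{1,1}$. Under the belief $\bs\zeta_1$, the constraints of agent~2 amount to
\begin{equation}\label{eq:need}
u_{2,1}=-(\zeta_{1,1}+\zeta_{1,2}),\qquad u_{2,2}=0.
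\end{equation}
In Problem~\eqref{eq:L}, the set $\mc X_1$ must contain $(0,1,1)$ and $(0,-1,-1)$. So $\Psi_{2,1}(0)$ must equal both $-1$ and $1$, and the problem is infeasible.

In Problem~\eqref{eq:S}, take $z_1=z_2=0$, $\mc S_2=[-4,4]^3$, $Y_2=I$, and either
\begin{align*}
\text{(a)}\quad&\mc S_1=[-2,2]^3, & Y_1&=\begin{bmatrix}2&-1&0\\-1&1&0\\0&0&1\end{bmatrix},\quad\text{or}\\
\text{(b)}\quad&\mc S_1=\{(r,r,r):|r|\le1\}, & Y_1&=\operatorname{diag}(0,1,1).
\end{align*}
The matrix in (a) is positive definite, since its leading minors are $2,1,1$. Agent~1 stays in its forecast set, because $(0,r,r)$ is the image of $(r,2r,r)$ in (a) and of $(r,r,r)$ in (b). In both cases $\bs\zeta_1=Y_1\bs s_1$ satisfies $\zeta_{1,1}+\zeta_{1,2}=s_{1,1}$ on $\mc S_1$. The admissible policy $\bs u_2=(-s_{1,1},0)$ therefore meets \eqref{eq:need}, and it gives $\bs x_2=(0,-\zeta_{1,2},0)\in[-4,4]^3$. Thus Problem~\eqref{eq:S} is feasible.
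\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:affine}]
Given a feasible policy of one problem, define a policy of the other by
\[
\bs\Gamma_i(\bs\xi_i,\bs s_\Ni):=\bs\Psi_i\big(\bs\xi_i,R_\Ni(\bs s_\Ni)\big)
\qquad\text{or}\qquad
\bs\Psi_i(\bs\xi_i,\bs\zeta_\Ni):=\bs\Gamma_i\big(\bs\xi_i,L_\Ni(\bs\zeta_\Ni)\big),
\]
where $L_\Ni$ applies $L_j$ to each neighbor $j$. Since $R_j$ and $L_j$ are causal, the new input at stage $t$ depends only on the permitted history. On histories that occur in no scenario, set it to zero.

In the first case, the new outcome at $(\bs\xi_i,\bs s_\Ni)$ is the old outcome at $(\bs\xi_i,R_\Ni(\bs s_\Ni))$. In the second case, the new outcome at $(\bs\xi_i,\bs\zeta_\Ni)$ is the old outcome at $(\bs\xi_i,L_\Ni(\bs\zeta_\Ni))$, because $R_j\circ L_j$ is the identity on $\mc X_j$. Either way, every new outcome is an old outcome. So the constraints still hold and no worst-case cost increases.
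\end{proof}

\end{document}
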